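# The Price of Mini-Batch Training for Mean IoU in Semantic Segmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

Segmentation models are evaluated by their mean Intersection-over-Union (mIoU) on a whole dataset, but they are trained on mini-batches. We determine how much mIoU this must cost in the worst case, over all learning objectives that are fixed before training. For $K$ classes with pixel frequencies $P_k$ and batches of $B$ images, put $\Delta_B=\frac1K\sum_k e^{-2B\sqrt{P_k}}$. On long-tailed label distributions, the minimax regret is $\Delta_B+o(1)$ whenever $\Delta_B\le1/2$. For every label distribution, the regret is positive at every batch size, and we find its exact exponential rate of decay. An explicit recursion with step sizes pre-computed from the label distribution attains both results. The lower bounds hold for every distribution of ground-truth masks and require neither convexity nor continuity of the objective.

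## 1 Introduction

Semantic segmentation is usually scored by accumulating the intersection and the union of each class over a dataset, and then averaging their ratios. A network sees only a few images at each training step. An average of mini-batch ratios differs from the ratio of dataset totals, especially for small classes, so a learning objective can prefer the worse of two models even with unlimited data.

Yu et al. [2021] propose a pixel-wise objective whose margins are pre-computed from the label distribution. They derive it from a lower bound on population mIoU. For training they have to replace this bound by a decomposable loss, and their Section 3.6 leaves the accurate optimization of IoU from mini-batches as an open problem. Their approach raises two further questions. How well can any pre-computed calibration work? And are class frequencies the right information to calibrate with, as opposed to object sizes or the number of images that contain a class?

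We answer these questions in the minimax sense. We measure an objective by its *regret*: the largest amount of mIoU that can be lost by optimizing it exactly over a model class. There are three main results. (1) We construct a distribution-aware objective whose expectation is a lower bound on mIoU, with a gap of at most $4e^{-2B\sqrt{P_k}}$ for class $k$. In comparison, mini-batch IoU can lose order $1/(1+BP_k)$. (2) On long-tailed data, this objective is asymptotically optimal, including the leading constant, throughout the range of regret below $1/2$. In that range the best regret depends on the masks only through the class frequencies. (3) For every label distribution, the objective has the optimal exponential rate in $B$, and no objective is exact. Even $K$ balanced classes need batches of order $\sqrt K$.

Section 2 reviews related work. Section 3 presents the objective and the theorems, Section 4 evaluates the bounds numerically, and Section 5 concludes. The proofs are in the appendix.

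## 2 Related work

### 2.1 Learning objectives for IoU

The soft Jaccard loss [Rahman and Wang, 2016] and Lovász-softmax [Berman et al., 2018] relax the IoU of an image or a batch. Berman et al. also point out the mismatch with dataset mIoU. Label-dependent margins were studied by Cao et al. [2019] and adapted to IoU by Yu et al. [2021]. Bertels et al. [2019] show that weighted Hamming losses can approximate overlap scores arbitrarily badly. Kar et al. [2014] control the mini-batch error of non-decomposable surrogates by uniform convergence, at a rate polynomial in $B$.

Other methods update auxiliary statistics during training [Narasimhan et al., 2015; Wang et al., 2017; Kotłowski et al., 2024]. These are not fixed objectives, and we return to them in Section 3.6.

The closest impossibility results are those of Casalaina-Martin et al. [2017]. They use the fact that the expectation of a multi-observation loss is a polynomial to rule out exact elicitation of certain properties. We start from the same fact and determine the best approximate guarantee.

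### 2.2 Polynomial methods

Estimating a polynomial approximation without bias, and proving optimality by moment matching, is a standard strategy in functional estimation [Lepski et al., 1999; Wu and Yang, 2019]. Our upper bound uses Chebyshev's classical best approximation of $1/u$ [Achieser, 1956]. We evaluate it by Richardson iteration [Young, 1953], whose stochastic constant-step form appears in Agarwal et al. [2017].

The main work lies in the lower bounds. An objective only has to *order* models, so it need not be close to mIoU and may be arbitrarily large. Approximation lower bounds therefore do not suffice. The problem is related to threshold degree [Minsky and Papert, 1969], and the limited supply of false-positive pixels resembles the Hamming-weight constraint of Bun et al. [2018]. We control the growth of an order-preserving polynomial through a quantitative version of the Bernstein–Siciak cross theorem [Siciak, 1969].

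## 3 Method

### 3.1 Problem setup and notations

Images have a fixed finite size and are drawn independently, with their masks, from a distribution $\mathcal D$. Pixels within an image may be arbitrarily dependent. There are $K\ge4$ classes, including any background class. The mask distribution is $\mathcal D_{\mathcal Y}$, and the class frequencies are $0<P_1\le\dots\le P_K$.

A model $\theta$ outputs a probability vector $\hat y$ at each pixel. Hard predictions are the one-hot case. For one image with one-hot labels $y$, let $\hat I_k$ and $\hat U_k$ be the pixel averages of $\hat y_ky_k$ and $\hat y_k+y_k-\hat y_ky_k$. Their expectations satisfy $0\le I_k\le P_k\le U_k\le1$, and

$$IoU_k=\frac{I_k}{U_k},\qquad mIoU=\frac1K\sum_{k=1}^K IoU_k .$$

An **objective of batch size $B$** is any real function $S$ of the outputs and masks of $B$ images. It may be designed with full knowledge of $\mathcal D_{\mathcal Y}$. Training maximizes its expectation $\bar S(\theta)$. Define

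$$\mathrm{Reg}(S)=\sup\{mIoU(\theta)-mIoU(\theta'):\ \bar S(\theta')\ge\bar S(\theta)\},\qquad R_B=\inf_S\mathrm{Reg}(S).$$

The supremum runs over all $\mathcal D$ with the given mask distribution and all pairs of models for which the expectations exist. Thus $\mathrm{Reg}(S)$ is the worst suboptimality of a maximizer of $\bar S$ within a model class.

We write

$$r(P)=\frac{1-\sqrt P}{1+\sqrt P}\le e^{-2\sqrt P},\qquad \Delta_B=\frac1K\sum_{k=1}^Ke^{-2B\sqrt{P_k}} .$$

The letters $c,C$ denote positive absolute constants.

### 3.2 Method overview

The number $IoU_k$ solves the linear equation $U_ka=I_k$. We spend each image of the batch on one step of an iterative solver for this equation. Since $U_k\in[P_k,1]$ for every model, the step sizes can be chosen in advance.

**Algorithm 1: Step-size calculation.** For each class $k$:

1. Put $r=r(P_k)$ and find the $B$ roots $e^{i\varphi_j}$ of $h(z)=z^{B-1}(z-r)+1-rz$. They all lie on the unit circle.
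2. Set $\zeta_{kj}=P_k+(1-P_k)\sin^2(\varphi_j/2)$.

**Algorithm 2: Calibrated objective.** For each class $k$, start from $a_{k0}=0$ and use image $j=1,\dots,B$ to set

$$a_{kj}=a_{k,j-1}+\frac{\hat I_k^{(j)}-\hat U_k^{(j)}a_{k,j-1}}{\zeta_{kj}}.$$

Return $S^*=\frac1K\sum_k a_{kB}$.

**Theorem 1.** *For every data distribution, model and class,*

$$0\le IoU_k-\mathbb E\,a_{kB}\le(1+\sqrt{P_k})^2\,r(P_k)^B .$$

*Consequently, $R_B\le\mathrm{Reg}(S^*)\le\min\{4\Delta_B,\ \Delta_B+2/\sqrt K\}$.*

We may take $\mathcal D$ to be the training set, sampled with replacement. The bound then holds for the training mIoU of all models at once, so uniform generalization bounds for mIoU carry over with this one additional term.

### 3.3 Theoretical optimality

For $0<\tau<1$, call a label distribution **$\tau$-long-tailed** if some set of at least $(1-\tau)K$ classes has total frequency at most $\tau$. This forces $K\ge1/\tau$. One can let $\tau\to0$ for Zipf laws with exponent at least one as $K\to\infty$, and for a growing number of classes on an increasingly dominant background.

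**Theorem 2.** *There is a function $\omega$, with $\omega(\tau)\to0$ as $\tau\to0$, such that for every mask distribution with $\tau$-long-tailed frequencies and every $B\ge1$,*

$$\min\{\tfrac12,\Delta_B\}-\omega(\tau)\ \le\ R_B\ \le\ \Delta_B+2\sqrt\tau .$$

*If $B\ge K$, then also $R_B\le1/2$. Hence $R_B=\min\{\frac12,\Delta_B\}+o(1)$ whenever $\Delta_B\le1/2$ or $B\ge K$.*

The next result needs no assumption on the tail.

**Theorem 3.** *For every mask distribution with $K\ge4$:*

*(a) $R_B>0$ for every $B$, and $\displaystyle\lim_{B\to\infty}R_B^{1/B}=\frac{1-\sqrt{P_1}}{1+\sqrt{P_1}}$.*

*(b) For every $B$,*

$$\frac cK\sum_{k=2}^Ke^{-CB\sqrt{P_k}}\ \le\ R_B\ \le\ \frac4K\sum_{k=1}^Ke^{-2B\sqrt{P_k}} .$$

**Corollary 1.** *Suppose at least half of the classes have frequency $O(P_1)$. For sufficiently small $\epsilon$, the batch size necessary and sufficient for regret $\epsilon$ is $\Theta(P_1^{-1/2}\log(1/\epsilon))$. For balanced classes it is $\Theta(\sqrt K\log(1/\epsilon))$.*

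**Remark.** The lower bounds use only hard predictions. They apply equally to objectives defined on logits, by fixing one logit tensor for each predicted mask. An average of pixel-wise terms has the same expectation as an objective with $B=1$, and $\Delta_1\ge1-2\sqrt\tau$. So on long-tailed data, every pre-computed choice of pixel weights or margins has regret at least $1/2-o(1)$, whatever batch size is used. This includes the loss of Yu et al. It is a worst-case statement and does not conflict with their experiments.

### 3.4 A practical implementation with a bounded objective

The large steps in Algorithm 2 can give $S^*$ a very large range and variance. Setting every $\zeta_{kj}=1$ gives a bounded version. Its exponent is $BP_k$, and this order is optimal among bounded estimates of IoU.

**Proposition 1.** *With unit steps, $a_{kB}\in[0,1]$ and $0\le IoU_k-\mathbb E\,a_{kB}\le(1-P_k)^B$. Conversely, let $P_k\le1/2$ and $\Lambda\ge1$. If $|S|\le\Lambda$ and $|\bar S-IoU_k|\le\epsilon$ for all models and all $\mathcal D$ with the given masks, then $\epsilon\ge c\Lambda^{-1}e^{-CBP_k}$.*

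Both versions have exponentially small regret in $B$. The usual mini-batch mIoU, $S^{\rm mb}=\frac1K\sum_k\big(\sum_j\hat I_k^{(j)}\big/\sum_j\hat U_k^{(j)}\big)$, does not.

**Proposition 2.** *If every image has class proportions $P_1,\dots,P_K$, then*

$$\mathrm{Reg}(S^{\rm mb})\ge\frac1{8K}\sum_{k\le K/2}\frac1{1+4BP_k}.$$

*The same holds for every objective that agrees with $S^{\rm mb}$ on hard predictions, including one minus the batch Lovász-softmax loss.*

### 3.5 Complexity analysis

Algorithm 1 is run once. Given the per-image intersections and unions, Algorithm 2 and its gradient take $O(BK)$ arithmetic operations. This is dominated by the pixel sums that the soft Jaccard loss already computes.

### 3.6 Discussions

Oversampling rare classes does not avoid the lower bounds. Their proofs remain valid when the $B$ masks have any joint law, provided the images are drawn independently given their masks.

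Two features of the problem are essential. First, the guarantee must hold for every model class. The difficult classes contain models that occasionally assign a rare label to much of an image. Second, the objective is fixed. With one learnable scalar per class, the elementary identity $I/U=\max_t I(2t-t^2U)$ gives an exact objective on two images. Thus, for $B\ge2$, $R_B$ measures what is lost by pre-computing a calibration instead of learning it.

We do not determine $R_B$ when both $\Delta_B>1/2$ and $B<K$. We have not optimized $c$, $C$ or $\omega$, and the proof gives only slow convergence of $\omega$.

## 4 Numerical illustration

Yu et al. report foreground frequencies of 4.9%, 1.4%, 1.6% and 0.8% for the Robotic Instrument dataset. The table averages our upper bounds on the gap over these four classes. These are evaluations of the formulas, and no network was trained.

| Objective | $B=8$ | $B=16$ | $B=32$ |
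|---|---|---|---|
| Unit steps (Proposition 1) | 0.84 | 0.72 | 0.55 |
| Calibrated steps (Theorem 1) | 0.17 | 0.03 | 0.0012 |

## 5 Conclusion

No fixed mini-batch objective optimizes dataset mIoU exactly over all model classes. On long-tailed data the unavoidable loss is given by an explicit function of the class frequencies, and a short distribution-aware recursion attains it. The full trade-off between regret and gradient variance remains open.

## References

- N. I. Achieser. *Theory of Approximation*. Ungar, 1956.
- N. Agarwal, B. Bullins, E. Hazan. Second-order stochastic optimization for machine learning in linear time. *JMLR*, 2017.
- M. Berman, A. Rannen Triki, M. Blaschko. The Lovász-softmax loss. *CVPR*, 2018.
- J. Bertels et al. Optimizing the Dice score and Jaccard index for medical image segmentation: theory and practice. *MICCAI*, 2019.
- M. Bun, R. Kothari, J. Thaler. The polynomial method strikes back. *STOC*, 2018.
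- K. Cao, C. Wei, A. Gaidon, N. Arechiga, T. Ma. Learning imbalanced datasets with label-distribution-aware margin loss. *NeurIPS*, 2019.
- S. Casalaina-Martin, R. Frongillo, T. Morgan, B. Waggoner. Multi-observation elicitation. *COLT*, 2017.
- P. Kar, H. Narasimhan, P. Jain. Online and stochastic gradient methods for non-decomposable loss functions. *NeurIPS*, 2014.
- W. Kotłowski, M. Wydmuch, E. Schultheis, R. Babbar, K. Dembczyński. A general online algorithm for optimizing complex performance metrics. *ICML*, 2024.
- O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields*, 1999.
- M. Minsky, S. Papert. *Perceptrons*. MIT Press, 1969.
- H. Narasimhan, P. Kar, P. Jain. Optimizing non-decomposable performance measures: a tale of two classes. *ICML*, 2015.
- M. A. Rahman, Y. Wang. Optimizing intersection-over-union in deep neural networks for image segmentation. *ISVC*, 2016.
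- T. Ransford. *Potential Theory in the Complex Plane*. Cambridge, 1995.
- J. Siciak. Separately analytic functions and envelopes of holomorphy of some lower dimensional subsets of $\mathbb C^n$. *Ann. Polon. Math.*, 1969.
- L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.
- M. Wang, E. Fang, H. Liu. Stochastic compositional gradient descent. *Math. Program.*, 2017.
- Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.
- D. Young. On Richardson's method for solving linear systems with positive definite matrices. *J. Math. and Phys.*, 1953.
- L. Yu, Z. Li, M. Xu, Y. Gao, J. Luo, J. Zhang. Distribution-aware margin calibration for semantic segmentation in images. arXiv:2112.11554, 2021.

## A Appendix

### A.1 Proof of Theorem 1

Drop the index $k$. By independence of the images,

$$IoU-\mathbb Ea_j=(1-U/\zeta_j)(IoU-\mathbb Ea_{j-1}).$$

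Therefore

$$IoU-\mathbb Ea_B=\frac IU\,Q(U),\qquad Q(u)=\prod_{j=1}^B\Big(1-\frac u{\zeta_j}\Big).\tag{1}$$

The roots $z_j$ of $h$ solve $z^{B-1}(z-r)/(1-rz)=-1$. The left side has modulus one only on the unit circle, so the roots lie there. They are closed under conjugation.

Put $u(z)=(1-rz)(1-r/z)/(1+r)^2$. Then $u(e^{i\varphi})=P+(1-P)\sin^2(\varphi/2)$, which covers $[P,1]$. Also, $u(z)-\zeta_j$ is a constant multiple of $(z-z_j)(z-\bar z_j)/z$. Hence $Q(u(z))$ is a constant multiple of $z^{-B}h(z)^2=h(z)h(1/z)$. Evaluating at $z=r$, where $u=0$ and $h=1-r^2$, gives

$$Q(u(z))=\frac{r^B\,h(z)h(1/z)}{(1-r^2)^2}.$$

On the circle, $h(z)h(1/z)=|h(z)|^2\le4|1-rz|^2=4(1+r)^2u(z)$. So $0\le Q(u)\le4r^Bu/(1-r)^2$ on $[P,1]$. Since $I\le P$ and $4P/(1-r)^2=(1+\sqrt P)^2$, the first claim follows from (1).

The regret is at most the average of these one-sided gaps. Each gap is at most $4e^{-2B\sqrt P}$, and also at most $e^{-2(B-1)\sqrt P}\le e^{-2B\sqrt P}+2\sqrt P$. Finally, $\frac1K\sum_k\sqrt{P_k}\le K^{-1/2}$. ∎

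### A.2 Tools for the lower bounds

Say that $\Phi$ is **$\epsilon$-monotone in $\Psi$** if $\Psi(a)\ge\Psi(a')+\epsilon$ implies $\Phi(a)>\Phi(a')$. For every $\epsilon_0>\mathrm{Reg}(S)$, the function $\bar S$ is $\epsilon_0$-monotone in $mIoU$.

**A family of models.** Let the image encode its mask together with an independent uniform random number. Every randomized modification of the mask is then a deterministic model on this one data distribution.

Choose disjoint sets of classes $T,T'$ of sizes $n$ and $\ell n$. Call the other classes the *reservoir*. Assume there are at least two of them, with total frequency $V$. For $s\in[0,\ell]$ and $x\in[0,\infty)^T$ with $\sum_kP_kx_k\le V$, define a model as follows.

- Pixels of classes in $T$ are labelled correctly.
- With probability $P_kx_k/V$, all reservoir pixels receive the label $k\in T$. With the remaining probability, they receive fixed incorrect reservoir labels.
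- Independently, if $\ell>0$, all pixels of classes in $T'$ are labelled correctly with probability $s/\ell$. Otherwise they receive a fixed reservoir label.

For $k\in T$ we have $I_k=P_k$ and $U_k=P_k(1+x_k)$. Classes in $T'$ have IoU $s/\ell$, and reservoir classes have IoU zero. Thus

$$mIoU=\frac nK\big(s+G(x)\big),\qquad G(x)=\frac1n\sum_{k\in T}\frac1{1+x_k}.\tag{2}$$

Given the masks, each image independently selects one of finitely many output patterns, with probabilities affine in $x$. So $\Phi(s,x)=\bar S$ is a polynomial in $(s,x)$ of degree at most $B$ in $x$. It is $(K\epsilon_0/n)$-monotone in $s+G(x)$.

**Growth of polynomials.** For an interval $\mathcal I$ with centre $m$ and half-length $l$, let

$$E_\rho(\mathcal I)=\{m+l(z+1/z)/2:\ 1\le|z|\le\rho\}.$$

This ellipse contains the disc of radius $l(\rho-1)/2$ about $m$ and lies in the disc of radius $l\rho$. We use two classical facts [Achieser, 1956; Trefethen, 2013].

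- **(F1)** A polynomial of degree at most $B$ that is bounded by $1$ on $\mathcal I$ is bounded by $\rho^B$ on $E_\rho(\mathcal I)$.
- **(F2)** The $j$-th Chebyshev coefficient of a polynomial $f$ on $\mathcal I$ has modulus at most $2\rho^{-j}\max_{E_\rho}|f|$. It is also at most twice the mean of $|f|$ under the arcsine law on $\mathcal I$.

**Lemma 1.** *Let $\sigma\ge1$. If a polynomial $f$ satisfies $|f|\le M$ on $E_{4\sigma^2}(\mathcal I)$, and the arcsine mean of $|f|$ on $\mathcal I$ is at most $\delta$, then $|f|\le4\sqrt{\delta M}$ on $E_\sigma(\mathcal I)$.*

*Proof.* The geometric mean of the two bounds in (F2) is $2\sqrt{\delta M}(2\sigma)^{-j}$. Multiply by $\sigma^j$ and sum over $j$. ∎

**Lemma 2 (cross bound).** *Let $H\ge2$ and $Z\ge2H$, and let $\mathcal I\subseteq[0,H]$ have length at least $1/H$. Let $f$ be a polynomial in $d$ variables, of degree at most $B$ in each. Suppose $|f|\le1$ whenever one variable lies in $[H,Z]$ and all the others lie in $\mathcal I$. Then*

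$$|f|\le\exp\big(H^{7d}(1+B/\sqrt Z)\big)$$

*at all complex points whose coordinates have modulus at most $H$.*

*Proof.* Fix all variables but one in $\mathcal I$. By (F1) on $[H,Z]$ and the inequality $\operatorname{arccosh}(1+t)\le\sqrt{2t}$, the value at a complex number $z$ has modulus at most $\exp(3B\sqrt{|z-H|/Z})$. Put $\sigma=9H^2$ and $\rho=(2\sigma)^d$. On $E_\rho(\mathcal I)$ this bound is at most $M_0=\exp(6B\sqrt{\rho H/Z})$.

Expand $f$ in the tensor Chebyshev basis on $\mathcal I^d$. Apply the first bound of (F2) in the variable with the largest index, and the second bound in the others. The coefficient with index $j$ is at most

$$2^dM_0\,\rho^{-\max_ij_i}\le2^dM_0(2\sigma)^{-\sum_ij_i}.$$

The disc $|z|\le H$ lies in $E_\sigma(\mathcal I)$, so summation gives $|f|\le4^dM_0$. This implies the claim. ∎

**Lemma 3 (matching moments with light tails).** *Let $0<\eta\le1/50$ and $p>0$, and let $\lambda\ge1$ be an integer with $\lambda\sqrt p\le\eta^2$. There are probability measures $\mu^+,\mu^-$ on $[0,1]$, with equal moments up to degree $B$, such that:*

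1. $\int\frac p{p+v}\,d(\mu^+-\mu^-)\ge e^{-2B\sqrt p}-46\eta$;
2. $\mu^\pm(v>\eta^{-6}p/2)\le\eta$;
3. $\int v\,d\mu^\pm\le2/\lambda^2$ *and* $\int e^{\lambda v}d\mu^\pm\le1+2/\lambda$.

*Proof.* Define $q\in(0,1)$ by $(1-q)^2=4qp$, so that $q\ge e^{-2\sqrt p}$. With $z=e^{i\varphi}$ and $v=\sin^2(\varphi/2)$,

$$g:=\frac p{p+v}=\frac{(1-q)^2z}{(1-qz)(z-q)}.$$

Let $d\nu=\frac{\sqrt{p(1+p)}}{p+v}\frac{d\varphi}{2\pi}$ be the Poisson measure at $q$. Integration against $\nu$ evaluates at $q$ any function holomorphic on the closed disc. Put $N=B+2\lambda$, $m=\lceil1/\eta\rceil$ and $\chi=z^N(z-q)/(1-qz)$, and define

$$d\nu^\pm=\sum_{|j|<m}\Big(1-\frac{|j|}m\Big)(\pm\chi)^j\,d\nu .$$

The density is a Fejér kernel, so it lies in $[0,m]$. For $j\ge1$ and $|i|\le N$, the function $z^i\chi^j$ is holomorphic on the disc and vanishes at $q$. Hence $\nu^\pm$ are probability measures under which $v$ has equal moments up to degree $N$.

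For $j\ge1$, the function $g\chi^j$ is also holomorphic. Its value at $q$ is $q^{N+1}/(1+q)^2$ if $j=1$ and zero otherwise. Thus

$$\int g\,d(\nu^+-\nu^-)=\Big(1-\frac1m\Big)\frac{q^N}{1+p}\ge e^{-2B\sqrt p}-2\eta .$$

Using $\varphi^2/\pi^2\le v\le\varphi^2/4$ on $[-\pi,\pi]$, we also get $\nu^\pm(v>t)\le3m\sqrt{p/t}$.

We now damp the tails with

$$W(v)=\Big(\frac{\sin(\lambda\varphi/2)}{\lambda\sin(\varphi/2)}\Big)^2(1-v)^\lambda .$$

This is a polynomial in $v$ of degree less than $2\lambda$, with values in $[0,1]$. Its first factor equals $\lambda^{-2}\sum_{i,j=1}^{\lambda}\cos((i-j)\varphi)\ge1-2\lambda^2v$, so $1-W\le\min\{1,3\lambda^2v\}$. The tail bound gives

$$\int(1-W)\,d\nu^\pm\le11m\lambda\sqrt p\le22\eta .$$

Let $\mu^\pm$ be the law of $v$ under $W\nu^\pm$, normalized. The two normalizers are equal and at least $1/2$, and the moments up to degree $B$ still agree. Each mean of $g$ changes by at most $22\eta$, which proves item 1. Each tail at most doubles, which proves item 2.

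For item 3, use $W\le e^{-\lambda v}/(\lambda^2v)$. It gives $vW\le\lambda^{-2}$ and $(e^{\lambda v}-1)W\le1/\lambda$. ∎

### A.3 The main lower bound

**Lemma 4.** *Let $0<\kappa\le1/20$, $d=\lceil1/\kappa\rceil$, $A=112d+30$, $0<\eta\le\kappa/10$ and $0\le\ell\le1/\kappa$. Let $p_1,\dots,p_n\in(0,\bar p]$, where*

$$n\ge\eta^{-A},\qquad n\bar p\le\eta^A,\qquad B\sqrt{\bar p}\le1/\eta .$$

*Let $\Phi(s,x)$ be a polynomial of degree at most $B$ in $x$. Suppose it is $\epsilon$-monotone in $\Psi=s+G(x)$ on the domain $s\in[0,\ell]$, $x\ge0$, $p\cdot x\le1-\eta$. Then*

$$\epsilon\ge\min\Big\{\frac{1+\ell}2-5\kappa,\ \ 1-5\kappa,\ \ \frac1n\sum_ke^{-2B\sqrt{p_k}}-55\eta\Big\}.$$

*Proof.* Suppose $\epsilon$ is smaller than all three terms. We first bound $\Phi$ on a large set, and then use moment matching to show that it is nearly constant where it has to vary.

Consider the band of points of the domain with $\epsilon+\kappa\le\Psi\le1+\ell-\epsilon-\kappa$. For every $s$, the intervals $[s+\kappa,s+1-\kappa]$ and $[\epsilon+4\kappa,1+\ell-\epsilon-4\kappa]$ intersect. So there is $g_s\in[\kappa,1-\kappa]$ such that

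$$|G(x)-g_s|\le3\kappa\quad\Longrightarrow\quad(s,x)\text{ lies in the band}.\tag{3}$$

The band is compact and has nonempty relative interior, and monotonicity makes $\Phi$ nonconstant. After an increasing affine rescaling, its minimum and maximum on the band are $-1$ and $1$. Monotonicity then gives

$$\Phi(\ell,0)>1,\qquad\Phi<-1\ \text{ wherever }\Psi\le\kappa .\tag{4}$$

**Step 1: a growth bound.** Put $L=\eta^{-6}$, $H=\eta^{-8}$ and $M=\exp(\eta^{-56d-5}\sqrt n)$. Call $x$ *tame* if all $x_k\ge\eta/2$, if $p\cdot x\le1-2\eta$, and if at most $3\eta n$ coordinates exceed $L$.

Let $x$ be tame, and let $F\subseteq\{k:x_k>L\}$ satisfy $\sum_{k\notin F}p_kx_k\le Ln\bar p$. Let $x(b)$ be obtained by multiplying the coordinates outside $F$ by $b$. We claim that

$$|\Phi(s,x(b))|\le M\qquad\text{for all }s\in[0,\ell]\text{ and all complex }|b|\le H.\tag{5}$$

We have $G(x(\eta^7))\ge1-4\eta$ and $G(x(2\eta^{-2}))\le\eta$. Hence $G(x(b_*))=g_s$ for some $b_*\in[\eta^7,2\eta^{-2}]$. Put $\mathcal I=[b_*,(1+\eta)b_*]$ and $Z=\eta/(Ln\bar p)\ge2H$.

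Split the coordinates outside $F$ into $d$ groups of size at most $2\kappa n$, and give each group its own multiplier. Multipliers in $[0,Z]$ increase $p\cdot x$ by at most $\eta$, so they keep the point in the domain. If one multiplier lies in $[H,Z]$ and the others lie in $\mathcal I$, then $|G-g_s|\le2\kappa+\eta$, and so $|\Phi|\le1$ by (3). Since $1+B/\sqrt Z\le\eta^{-5}\sqrt n$, Lemma 2 proves (5).

Taking $F=\{k:x_k>L\}$ and $b=1$ shows that $|\Phi(s,x)|\le M$ for every tame $x$.

**Step 2: two random models.** Put $\lambda=\lfloor\eta^2/\sqrt{\bar p}\rfloor$. Then $\lambda\ge\eta^2/(2\sqrt{\bar p})\ge\frac12\eta^{2-A/2}\sqrt n$. Take $\mu_k^\pm$ from Lemma 3 with $p=p_k$. Draw the $v_k$ independently, each from either $\mu_k^+$ or $\mu_k^-$, and set $X_k=\eta+v_k/p_k$.

Write $X^+$ and $X^-$ for the two cases in which all signs agree, and let $g^\pm=\mathbb E\,G(X^\pm)$. Item 1 of Lemma 3 gives

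$$g^+-g^-\ge\frac1n\sum_ke^{-2B\sqrt{p_k}}-47\eta>\epsilon+6\eta .\tag{6}$$

Call $X$ *regular* if $\sum_kv_k\le\eta$ and at most $2\eta n$ coordinates exceed $L$. Call it *good* if also $|G(X)-\mathbb EG(X)|\le\eta$. By items 2 and 3, exponential Markov and Hoeffding's inequality, for any choice of signs, $X$ fails to be good with probability at most

$$e^{-\eta\lambda+2n/\lambda}+3e^{-2\eta^2n}\ \le\ \delta:=4\exp\big(-\tfrac14\eta^{-56d-12}\sqrt n\big).$$

Let $\mathcal I_0=[1-6\eta,1-5\eta]$ and $b\in\mathcal I_0$. If the coordinates other than $j$ satisfy the two regularity conditions, then $bX$ is tame for *every* $v_j\in[0,1]$. Indeed,

$$p\cdot bX\le(1-5\eta)(1+2\eta)\le1-2\eta,$$

and the other two conditions are immediate. Also, $|G(bX)-G(X)|\le|\ln b|/4\le2\eta$.

**Step 3: $\Phi$ is nearly constant along a ray.** Fix $s$, and let

$$\gamma=\sup\{\Phi(s,x):\ x\text{ tame},\ G(x)\le g^-+3\eta\}.$$

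The set is nonempty by Step 2, and $|\gamma|\le M$. Define $f(x)=\Phi(s,x)-\gamma$ for tame $x$, and $f(x)=0$ otherwise. Then $|f|\le2M$. For $b\in\mathcal I_0$, we have $f(bX^-)\le0$ when $X^-$ is good. By (6) and monotonicity, $f(bX^+)\ge0$ when $X^+$ is good.

Pass from $X^-$ to $X^+$ one coordinate at a time. Except with probability $\delta$, the other coordinates are regular. In that case $f(bX)$ is a polynomial of degree at most $B$ in the changing variable $v_j$, and its conditional mean does not change. Hence

$$|\mathbb Ef(bX^+)-\mathbb Ef(bX^-)|\le4nM\delta .$$

The sign conditions give $\mathbb Ef(bX^-)\le2M\delta$ and $\mathbb E|f(bX^+)|\le\mathbb Ef(bX^+)+4M\delta$. Therefore

$$\mathbb E|f(bX^+)|\le10nM\delta .$$

By item 3, $\mathbb E[p\cdot X^+]\le9\eta^{-4}n\bar p$. So with probability at least $1/2$, $X^+$ is good and $p\cdot X^+\le Ln\bar p$. Averaging over $b$, we find such a realization $x$ for which the arcsine mean of $|\Phi(s,bx)-\gamma|$ on $\mathcal I_0$ is at most $20nM\delta$.

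This $x$ is tame, and (5) applies with $F=\varnothing$. For $\sigma=\eta^{-4}$, the ellipse $E_\sigma(\mathcal I_0)$ contains $0$ and $\eta^{-2}$, while $E_{4\sigma^2}(\mathcal I_0)$ lies in $|b|\le H$. Put $x_s=\eta^{-2}x$. This point lies in the domain and has $G(x_s)\le\eta$. Lemma 1 yields

$$|\Phi(s,0)-\Phi(s,x_s)|\le8\sqrt{40nM^2\delta}\le\eta^3 .\tag{7}$$

**Step 4: contradiction.** Let $s'=\max\{s-\kappa,0\}$. Since $\epsilon<1-5\kappa$, monotonicity gives $\Phi(s,x_s)<\Phi(s',0)$. With (7), this gives $\Phi(s,0)\le\Phi(s',0)+\eta^3$. Iterate from $s=\ell$ down to $s=0$, and use (7) once more:

$$\Phi(\ell,0)\le\Phi(0,x_0)+(\kappa^{-2}+2)\eta^3 .$$

This contradicts (4). ∎

### A.4 Proof of Theorem 2

The upper bound follows from Theorem 1 and $K\ge1/\tau$.

If $B\ge K$, use image $k$ for class $k$ to obtain an objective with

$$\bar S=\frac1K\sum_kI_k\prod_{j\ne k}U_j-\frac12\prod_jU_j=\Big(mIoU-\frac12\Big)\prod_jU_j .$$

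Two mIoU values that differ by more than $1/2$ lie strictly on opposite sides of $1/2$, and $\bar S$ orders them correctly. So $R_B\le1/2$.

For the lower bound, fix $\kappa\le1/20$ and $\eta=\kappa/10$. It suffices to show that $R_B\ge\min\{\frac12,\Delta_B\}-C\kappa$ for all $\tau$ below a threshold depending only on $\kappa$.

Start from the set in the definition of a long tail. Remove one class, and remove the classes with $P_k>\sqrt\tau/K$, of which there are at most $\sqrt\tau K$. The remaining set $\mathcal L$ has at least $(1-3\sqrt\tau)K$ classes. Its complement is a reservoir with $V\ge1-\tau\ge1-\eta$. Put

$$\bar p=\min\{\sqrt\tau/K,\ (\eta B)^{-2}\},\qquad T=\{k\in\mathcal L:P_k\le\bar p\},\qquad T'=\mathcal L\setminus T .$$

Classes in $T'$ have $e^{-2B\sqrt{P_k}}\le e^{-2/\eta}\le\eta$. Hence

$$\frac{|T|}K\ \ge\ \frac1K\sum_{k\in T}e^{-2B\sqrt{P_k}}\ \ge\ \Delta_B-\eta-3\sqrt\tau .\tag{8}$$

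If $n=|T|<\kappa K$, then $\Delta_B\le C\kappa$ and there is nothing to prove. Otherwise $\ell=|T'|/n\le1/\kappa$, $n\ge\kappa/\tau$ and $n\bar p\le\sqrt\tau$. For small $\tau$, Lemma 4 therefore applies to the family (2). Multiply its conclusion by $n/K$, and use (8) together with $n(1+\ell)/K\ge1-3\sqrt\tau$. This gives the required bound. ∎

### A.5 Proofs of Theorem 3 and Corollary 1

**Part (a).** We show that for each class $k$, with $P=P_k$, and each $P'\in(P,1)$,

$$R_B\ge\frac{P\,(P'-P)}{38KB}\,r(P')^B .\tag{9}$$

Theorem 1 gives $R_B\le4r(P_1)^B$. So (9) with $k=1$ and $P'\downarrow P_1$ proves (a).

For $t\in[0,1]$ and $u\in[P',1]$, put $w=(u-P)/(1-P)$ and $\gamma=P'-P\le w$. Let a model give the label $k$ to:

- all pixels, with probability $(w+\gamma tu)/2$;
- exactly the pixels outside class $k$, with probability $(w-\gamma tu)/2$;
- exactly the pixels of class $k$, with probability $(1-w)P/2$;
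- no pixels, with the remaining probability.

All other pixels receive fixed incorrect labels different from $k$. Then $U_k=u$ and $mIoU=P(1+\gamma t)/(2K)$.

The polynomial $\Phi(t,u)=\bar S$ has degree at most $B$ in each variable. Its value at $u=0$ does not depend on $t$, and we subtract this constant. It is $\epsilon$-monotone in $t$, where $\epsilon=2K\epsilon_0/(P\gamma)$. With $D=r(P')^{-B}$, it suffices to prove $\epsilon\ge1/(19BD)$. We may assume $\epsilon\le1/8$. Replacing $\Phi$ by $-\Phi(1-t,u)$ if needed, we may also assume $\Phi(1/2,1)\ge0$.

Let $m_-(t)$ and $m_+(t)$ be the minimum and maximum of $\Phi(t,\cdot)$ on $[P',1]$. Both are positive for $t\ge5/8$. Apply (F1) at $u=0$ to $\Phi(t,\cdot)-(m_++m_-)/2$. This gives $m_++m_-\le D(m_+-m_-)$, and hence $m_+\ge e^{2/D}m_-$.

Divide $[7/8,1]$ into $\lfloor1/(8\epsilon)\rfloor\ge1/(16\epsilon)$ equal steps. Monotonicity gives

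$$\Phi(1,1)\ge e^{1/(8\epsilon D)}\,m_-(7/8).$$

On the other hand, $0<\Phi(t,1)<m_-(7/8)$ for $t\in[5/8,3/4]$. Since $1\in E_{10}([5/8,3/4])$, (F1) gives $\Phi(1,1)\le10^Bm_-(7/8)$. Comparing the two bounds proves (9).

**Part (b), two classes.** The upper bound is Theorem 1. For the lower bound we first prove

$$R_B\ge K^{-1}e^{-C(1+B\sqrt{P_2})}.\tag{10}$$

Since $K\ge4$, we have $P_2\le1/3$. If $P_2>1/768$, then (9) with $k=2$ and $P'=1/2$ proves (10).

Otherwise put $Z=1/(4P_2)\ge192$. Use the family (2) with $T=\{1,2\}$, $T'=\varnothing$ and $u_i=1+x_i\in[1,Z]$, which is possible because $V\ge1/2$. Then $\Phi(u_1,u_2)$ is $\epsilon$-monotone in $\Psi=1/u_1+1/u_2$, with $\epsilon=K\epsilon_0$. We may assume $\epsilon\le1/8$.

Rescale $\Phi$ to have range $[-1,1]$ on $([3,4]\times[3,Z])\cup([3,Z]\times[3,4])$. On this set $1/4<\Psi\le2/3$. Thus $\Phi<-1$ where $\Psi\le1/8$, and $\Phi>1$ where $\Psi\ge1$. Lemma 2 with $H=96$ gives

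$$|\Phi|\le M:=e^{C(1+B\sqrt{P_2})}\qquad\text{for complex }|u_1|,|u_2|\le96 .$$

Parametrize the level curve $\Psi=t$ by

$$u^t(\xi)=\Big(\frac{2\xi}{t(\xi+1)},\ \frac{2\xi}{t(\xi-1)}\Big).$$

All these curves pass through $(0,0)$ at $\xi=0$. For $t\in[1/16,17/16]$, the arc $\xi\in[2,3]$ lies in $[1,64]^2$. Both coordinates have modulus at most $96$ on the connected open set $\mathcal U=\{|\xi|<4,\ |\xi\pm1|>1/2\}$.

The two-constants theorem [Ransford, 1995] gives an absolute $\alpha\in(0,1)$ such that every bounded holomorphic $f$ on $\mathcal U$ satisfies

$$|f(0)|\le\big(\max_{[2,3]}|f|\big)^\alpha\big(\sup_{\mathcal U}|f|\big)^{1-\alpha}.$$

Each of $[1/16,1/8]$ and $[1,17/16]$ contains at least $1/(16\epsilon)$ levels spaced by $\epsilon$. The ranges of $\Phi$ on their arcs are disjoint subintervals of $[-M,M]$. So each of the two intervals contains a level $t$ whose range has length at most $32\epsilon M$. For these two levels,

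$$|\Phi(0,0)-\Phi(u^t(2))|\le32M\epsilon^\alpha .$$

One of the two values $\Phi(u^t(2))$ is below $-1$ and the other is above $1$. Hence $2\le64M\epsilon^\alpha$, which proves (10).

**Part (b), all classes.** Write $\beta_j=B\sqrt{P_j}$. We claim that, for an absolute constant $C_0$ and all $j\ge2$,

$$R_B\ge\frac jK\,e^{-C_0(1+\beta_j)}.\tag{11}$$

Take $\kappa=1/20$, so that $A$ is an absolute constant. Put $\eta=e^{-2\beta_j}/200$ and $n=\lfloor\eta^Aj/2\rfloor$. If $n<\eta^{-A}$, then $j\le4\eta^{-2A}$, and (11) follows from (10).

Otherwise let $T=\{1,\dots,n\}$, $T'=\varnothing$ and $\bar p=P_n\le2/K$. Then $n\bar p\le\eta^A$, $V\ge1-\eta$ and $B\sqrt{\bar p}\le\beta_j\le1/\eta$. Lemma 4 gives $R_B\ge\frac n{4K}e^{-2\beta_j}$. Since $n\ge\eta^Aj/4$, this proves (11).

By (11), for each integer $i\ge0$, at most $KR_Be^{C_0(i+2)}$ indices $k\ge2$ have $\beta_k\le i+1$. Therefore

$$\sum_{k\ge2}e^{-(C_0+1)\beta_k}\le KR_B\sum_{i\ge0}e^{C_0(i+2)-(C_0+1)i}\le2e^{2C_0}KR_B .$$

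This proves (b). Under the hypothesis of Corollary 1, part (b) gives $\frac c4e^{-O(B\sqrt{P_1})}\le R_B\le4e^{-2B\sqrt{P_1}}$, and the corollary follows. ∎

### A.6 Proofs of Propositions 1 and 2

**Proposition 1.** With unit steps, $a_j=(1-\hat U^{(j)})a_{j-1}+\hat I^{(j)}$. This stays in $[0,1]$ because $0\le\hat I\le\hat U\le1$. By (1), the gap is $IoU\cdot(1-U)^B$.

For the converse, write $P=P_k$. Let the model output the true mask, except that with probability $w=Px/(1-P)$ it labels the whole image $k$. For $x\in[0,1]$ this gives $IoU_k=1/(1+x)$. Conditioning on the $B$ choices shows that the polynomial $\Phi(x)=\bar S$ satisfies

$$|\Phi(x)|\le\Lambda(|w|+|1-w|)^B\le\Lambda e^{4BP|x|}$$

for complex $x$. The polynomial $f(x)=(1+x)\Phi(x)-1$ is bounded by $2\epsilon$ on $[0,1]$, and $f(-1)=-1$. Lemma 1 with $\sigma=7$ gives $1\le4\sqrt{2\epsilon\cdot101\Lambda e^{400BP}}$. ∎

**Proposition 2.** Let $T$ be the $\lfloor K/2\rfloor$ rarest classes, and let $\theta'$ be the model (2) with $T'=\varnothing$ and all $x_k=1$. Each $k\in T$ has IoU $1/2$. Its mini-batch IoU is $1/(1+W)$, where $BqW$ is binomial with parameters $B$ and $q=P_k/V\le\min\{1/2,2P_k\}$.

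We have $\mathbb EW=1$, $\operatorname{Var}W=(1-q)/(Bq)$ and $\mathbb E(W-1)^3\le\operatorname{Var}W/(Bq)$. By Cauchy–Schwarz,

$$\mathbb E\frac1{1+W}-\frac12=\frac14\,\mathbb E\frac{(W-1)^2}{1+W}\ge\frac{(\operatorname{Var}W)^2}{4\,\mathbb E[(W-1)^2(1+W)]}\ge\frac{1-q}{4(1+2Bq)}\ge\frac1{8(1+4BP_k)}=:b_k .$$

Let $\theta$ label all pixels of class $k\in T$ correctly with probability $1/2+b_k$, and give every other pixel an incorrect reservoir label. For $k\in T$, its IoU and its expected mini-batch IoU both equal $1/2+b_k$. Both models score zero on the reservoir. Thus $\bar S^{\rm mb}(\theta')\ge\bar S^{\rm mb}(\theta)$, while $mIoU(\theta)-mIoU(\theta')=\frac1K\sum_{k\in T}b_k$. ∎
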